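# A Lower Bound for Approximating Minimum Spanning Sets in Polymatroids without Exact Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The greedy algorithm approximates minimum spanning sets in $k$-polymatroids within a factor of about $\ln k$, provided that it can evaluate the dimension function exactly. We show that this assumption is essential. Suppose that an algorithm may ask whether a set is spanning, whether it is circuit-free, and what its closure is, but learns its dimension and codimension only up to an adversarial relative error $\varepsilon$. For all fixed $k\ge 259$ and $\varepsilon>0$, it then needs exponentially many queries to achieve the ratio $\lfloor\sqrt{k-3}/16\rfloor$. This holds for randomized algorithms and unit weights, without any complexity assumption. In contrast, we show that for fixed $k$, connectivity tests alone give an expected ratio of $2\ln k+2$ for minimum spanning subhypergraphs of $(k+1)$-restricted hypergraphs.

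## 1 Introduction

Given a $k$-polymatroid on $N$ weighted elements, the minimum spanning set problem asks for a lightest subset of full dimension. Wolsey [19] proved that the greedy algorithm has performance ratio $H(k)=\sum_{i=1}^k 1/i$, extending Chvátal's theorem [4] for set cover with sets of size at most $k$. Baudis, Gröpl, Hougardy, Nierhoff, and Prömel [1] gave a combinatorial proof. They applied the result to connected spanning subhypergraphs and to pinning down bar and joint structures. By a theorem of Trevisan [18], no polynomial time algorithm has a ratio below $\ln k-O(\ln\ln k)$ unless P = NP. Thus the conclusion of the greedy theorem leaves little room for improvement.

In this paper we ask whether its hypothesis can be improved. The problem depends only on which sets are spanning, e.g., on whether a subhypergraph is connected or a structure is rigid. The greedy algorithm needs more: it counts components or degrees of freedom. In the two classical special cases this counting is unnecessary. For matroids, yes/no *spanning tests* can simulate the rank function [9]. For $k$-set cover, they suffice to achieve the ratio $H(k)$, by the method of implicit hitting sets [3]. We show that they also give a logarithmic ratio for hypergraphs with hyperedges of bounded size (Theorem 2).

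Our main result is that this fails for polymatroids. For fixed $k$, every algorithm with subexponentially many spanning tests has ratio $\Omega(\sqrt k)$ (Theorem 1). The bound persists if the algorithm can also compute closures, recognize circuit-free sets, and estimate both dimension and codimension with an arbitrarily small constant relative error. Even an error of $N^{-1/2+\gamma}$, for any fixed $\gamma>0$, excludes polynomially many queries. For fixed $k$ and polynomials of arbitrary degree, we know of no earlier bound in this model beyond the logarithmic one inherited from set cover. A ratio of $k$ is easy to obtain, so the best ratio lies between two powers of $k$. We do not determine the exponent.

Exponential query bounds for the exact solution of problems on 2-polymatroids are classical, see Jensen and Korte [12]. Recently, Hajiaghayi and Mittal [8] proved that $(1/4+o(1))k$ is the best ratio for matroid $k$-parity with polynomially many independence queries. That is a packing problem, and its ratio is linear in $k$ even for explicitly given set systems. Horel and Singer [11] showed that a relative error of $N^{-1/2+\gamma}$ destroys the greedy guarantee for submodular maximization. Crawford, Kuhnle, and Thai [5] analyzed greedy covering under an additive error. In these two models the error also blurs whether the target value has been reached. In ours, feasibility is always decided exactly.

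As in the lower bounds of Nemhauser and Wolsey [17] and of Feige, Mirrokni, and Vondrák [6], we hide a small solution $T$ so that a typical query reveals only its own size. The difficulty is that $T$ must grow with $N$, while all increments of the dimension remain integers between $0$ and $k$. Adding a uniform matroid of large rank would hide $T$, but $T$ would cease to be spanning. We therefore add it only on sets that contain at most half of $T$. This preserves submodularity if the functions with and without the matroid agree along the dividing line. The main step is to construct a function for which they do.

Section 2 introduces the oracles and discusses the special cases. Section 3 contains the construction and the main theorem, which is proved in Section 4. Section 5 treats hypergraphs.

## 2 Oracles and Applications

Let $H$ be a set of $N$ elements. A *$k$-polymatroid* $P=(H,d)$ is given by a monotone increasing submodular function $d:2^H\to\mathbb Z$ with $d(\emptyset)=0$ and $d(\{h\})\le k$ for all $h\in H$. The *codimension* of $X\subseteq H$ is $c(X):=d(H)-d(X)$. The set $X$ is *spanning* if $c(X)=0$, and *circuit-free* if $d(X)=\sum_{h\in X}d(\{h\})$. Its *closure* consists of all $h$ with $d(X\cup\{h\})=d(X)$. Weights $w$ are nonnegative rationals, and OPT denotes a spanning set of minimum weight. We write $z^+:=\max\{z,0\}$.

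Let $0<\varepsilon<1$. An *$\varepsilon$-oracle* for $P$ makes $d(H)$ public. Given $X\subseteq H$, it tells whether $X$ is spanning and whether $X$ is circuit-free. It also returns the closure of $X$ and a number $\tilde d(X)$ with

$$|\tilde d(X)-d(X)|\ \le\ \varepsilon\cdot\min\{d(X),\,c(X)\}. \tag{1}$$

The function $\tilde d$ is fixed in advance, but is arbitrary subject to (1). The algorithms in this paper use only the spanning test.

**Reverse greedy.** The following standard procedure completes a given set $X$ to a spanning set. Start with $H$, scan $H\setminus X$ in order of nonincreasing weight, and delete an element whenever the remaining set is still spanning. Let $A\subseteq H\setminus X$ consist of the elements that are kept, and let $H_\lambda:=\{h\mid w(h)\le\lambda\}$.

The set $X\cup H_\lambda\cup A$ is spanning, and it loses this property if any element of $A\setminus H_\lambda$ is removed. By submodularity, $|A\setminus H_\lambda|\le c(X\cup H_\lambda)$. Also, $c(H_\lambda)\le k\,|\mathrm{OPT}\setminus H_\lambda|$. Integration gives

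$$w(A)\le\int_0^\infty c(X\cup H_\lambda)\,d\lambda
\qquad\text{and}\qquad
\int_0^\infty c(H_\lambda)\,d\lambda\le k\cdot w(\mathrm{OPT}). \tag{2}$$

For $X=\emptyset$ this is a $k$-approximation with $N$ tests.

**Set cover.** Here one can do much better. Each point to be covered defines a constraint, namely the list of sets containing it. Run Chvátal's algorithm on the constraints known so far and test its output. If it is not a cover, extend it to a maximal non-cover with at most $N$ further tests. The complement is the constraint of a point that was not covered, so it is new. After at most $kN$ such rounds the output is a cover, and its weight is at most $H(k)\cdot w(\mathrm{OPT})$.

**A first example.** Let $T\subseteq H$ have $s$ elements, and suppose that $r:=k-s+1>s$. Take one copy of $\mathbb Q^r$ for each $t\in T$, and vectors $v_h\in\mathbb Q^r$, $h\in H$, in general position. Assign to $h$ the vector $v_h$ in every copy, and assign to $t\in T$ in addition the whole of its own copy. This defines a $k$-polymatroid with

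$$c(X)\ =\ |T\setminus X|\cdot(r-|X|)^+. \tag{3}$$

A set of fewer than $r$ elements is spanning only if it contains $T$. For a random $T$ this has probability at most $(r/N)^s$. Hence a ratio below $(k-s+1)/s$ requires $\Omega(N^s)$ spanning tests.

This example says nothing about algorithms whose running time is polynomial for each fixed $k$, since $N^k$ tests reveal $T$. To defeat those, we need $|T|\to\infty$ with $k$ fixed.

## 3 The Construction

Let $a\ge1$ and $k\ge256a^2+3$ be integers, and let $m$ be a multiple of $8k$. The ground set $H$ is the disjoint union of a set $T$ of size $m$ and *blocks* $B_1,\dots,B_m$ of size $8a$. Thus $N=(8a+1)m$. Put

$$r:=\frac N8=am+\frac m8,\qquad \theta:=24am,\qquad q:=\frac mk,\qquad J:=256a.$$

For $j=1,\dots,J$ let $\pi_j:T\to\{1,\dots,m\}$ be a bijection, to be chosen later, and let

$$g_j(b):=\big(\lceil j/32\rceil-b\big)^+-\big(\lceil j/32\rceil-a\big)^+ .$$

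We define the following functions of $X\subseteq H$.

HIDDEN SPANNING SET $(a,k,m)$

$$
\begin{aligned}
u_t(X)&:=\sum_{j=1}^J g_j\big(|X\cap B_{\pi_j(t)}|\big)\qquad\text{for } t\in T;\\
\varphi(X)&:=\sum_{t\in T\setminus X}u_t(X)^+;\\
\psi_1(X)&:=\big(r-|X|+(\varphi(X)-\theta)^+\big)^+;\\
\psi_2(X)&:=\big(r-|X|+\varphi(X)-\theta\big)^+;\\
\psi(X)&:=\begin{cases}\psi_1(X)&\text{if }|X\cap T|\le m/2,\\ \psi_2(X)&\text{otherwise;}\end{cases}\\
d(X)&:=\min\big\{(k-1)|X|,\ \psi(\emptyset)-\psi(X)+m\big\}+\min\{|X|,\,q\}.
\end{aligned}
$$

The function $\varphi$ is a sparse substitute for (3). The function $\psi_1$ is positive on all sets of fewer than $r$ elements, whereas $\psi_2$ vanishes on $T$. The last line turns $\psi$ into a dimension function and makes all small sets look alike.

The next section is devoted to the proof of our main result.

**Theorem 1.** *Let $a\ge1$ and $k\ge256a^2+3$, and let $m$ be a sufficiently large multiple of $8k$. The bijections $\pi_j$ can be chosen such that $P=(H,d)$ is a $k$-polymatroid, $T$ is spanning, and the following holds for all $0<\varepsilon<1$. For every randomized algorithm making at most $Q$ queries, there are a relabelling of $P$ and an $\varepsilon$-oracle for it on which the algorithm finds a spanning set of size at most $a|T|$ with probability at most*

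$$6(Q+1)(N+1)\exp\big(-2\varepsilon^2N/k^6\big).$$

*In particular, for fixed $k\ge259$ and $\varepsilon$, achieving the ratio $\lfloor\sqrt{k-3}/16\rfloor$ with constant probability requires $2^{\Omega(N)}$ queries to an $\varepsilon$-oracle, even for unit weights.*

## 4 Analysis

For $f:2^H\to\mathbb Z$ and $h\notin X$, call $f(X)-f(X\cup\{h\})$ the *drop* of $h$ at $X$. We say that $f$ is *$K$-admissible* if it is supermodular and all drops lie between $0$ and $K$. Supermodularity means that the drop of $h$ does not increase when another element $h'$ is added to $X$. So admissibility can be checked on the *squares*

$$X,\quad X\cup\{h\},\quad X\cup\{h'\},\quad X\cup\{h,h'\}.$$

If $f$ is $K$-admissible, then $f(\emptyset)-f$ is the dimension function of a $K$-polymatroid.

We use a known rule [15]:

$$f,f'\text{ supermodular and } f-f'\text{ monotone}\quad\Longrightarrow\quad\max\{f,f'\}\text{ supermodular}. \tag{4}$$

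To see it, assume that $f-f'$ is decreasing. The only nontrivial case is that the maximum is attained by $f$ at $X$ and by $f'$ at $Y$. Then

$$f(X)+f'(Y)=f'(X)+f'(Y)+(f-f')(X)\le f(X\cap Y)+f'(X\cup Y).$$

Moreover, every drop of the maximum lies between the corresponding drops of $f$ and $f'$. In particular, $f^+$ is $K$-admissible whenever $f$ is.

From now on let $K:=Ja=256a^2$. We claim that $\varphi$ is $K$-admissible. Each summand of $u_t$ is 1-admissible, is at most $a$, and does not depend on $X\cap T$. Consider the contribution of $t$ to $\varphi$. In it, the drop of $t$ is $u_t(X)^+\le K$. The drop of any other element equals its drop in $u_t^+$ if $t\notin X$, and is zero otherwise. All these drops are nonnegative and nonincreasing in $X$. Finally, an element of $B_i$ affects only the $J$ summands with $\pi_j(t)=i$, so its drop in $\varphi$ is at most $J\le K$. This proves the claim.

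**Choice of the bijections.** For $Z\subseteq T$ with $|Z|=m/2$, let $\sigma_{ij}:=1$ if $i\in\pi_j(Z)$, and $\sigma_{ij}:=-1$ otherwise. Put

$$\Delta_i(Z):=\max_{1\le \ell\le J}\Big|\sum_{j=\ell}^J\sigma_{ij}\Big|.$$

Call $t\in T$ *regular* if $\pi_1(t),\dots,\pi_J(t)$ are distinct. We choose the bijections such that all but at most $J^2$ elements of $T$ are regular, and

$$\sum_{i=1}^m\Delta_i(Z)^2\ \le\ 8Jm\qquad\text{for all }Z\subseteq T\text{ with }|Z|=m/2. \tag{5}$$

To show that this is possible, choose them independently and uniformly at random. The expected number of irregular elements is at most $\binom J2$, so the first requirement fails with probability less than $1/2$.

For fixed $Z$, the $\sigma_{ij}$ are distributed like independent uniform signs conditioned on $\sum_i\sigma_{ij}=0$ for all $j$. This condition has probability at least $(m+1)^{-J}$. Without it, the $\Delta_i$ are independent, and Hoeffding's maximal inequality [10] gives $\Pr[\Delta_i\ge y]\le2e^{-y^2/(2J)}$. Hence

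$$\mathbb E\,e^{\Delta_i^2/(4J)}\ \le\ 1+\int_1^\infty 2y^{-2}\,dy\ =\ 3 .$$

By Markov's inequality, $\sum_i\Delta_i^2>8Jm$ has probability at most $3^me^{-2m}$. Restoring the condition and summing over $Z$, we see that (5) fails with probability at most $(m+1)^J(6/e^2)^m$. This tends to zero, so suitable bijections exist for large $m$. We fix them.

**Sets containing half of $T$.** The key property of $\varphi$ is that

$$\varphi(X)>\theta\qquad\text{whenever } |X|\le r\text{ and }|X\cap T|=m/2. \tag{6}$$

For its proof, let $0\le b\le8a$ and $z:=a-b$. Each of the numbers $1,\dots,8a$ occurs 32 times as $\lceil j/32\rceil$. Therefore

$$\sum_{j=1}^Jg_j(b)=16\big((7a+z)(7a+z+1)-7a(7a+1)\big)=16(14a+1)z+16z^2. \tag{7}$$

Furthermore, $g_j(a)=0$, and $g_j(b-1)-g_j(b)$ equals $1$ if $\lceil j/32\rceil\ge b$ and $0$ otherwise. Thus, up to sign, the vector $(g_j(b))_j$ is a sum of $|z|$ indicator vectors of final segments of $\{1,\dots,J\}$. This implies

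$$\Big|\sum_{j=1}^J\sigma_{ij}\,g_j(b)\Big|\ \le\ |z|\,\Delta_i(Z). \tag{8}$$

Now let $X$ be as in (6). Put $Z:=T\setminus X$, $b_i:=|X\cap B_i|$, and $z_i:=a-b_i$. Then $\sum_i z_i\ge am-(r-m/2)=3m/8$. Using $16z^2-|z|\Delta\ge-\Delta^2/64$, we obtain

$$
\begin{aligned}
\varphi(X)&\ \ge\ \sum_{t\in Z}u_t(X)\ =\ \sum_{i=1}^m\sum_{j=1}^J\frac{1+\sigma_{ij}}2\,g_j(b_i)\\
&\ \ge\ \frac12\sum_{i=1}^m\Big(16(14a+1)z_i+16z_i^2-|z_i|\,\Delta_i(Z)\Big)&&\text{by (7), (8)}\\
&\ \ge\ 3(14a+1)m-\frac1{128}\sum_{i=1}^m\Delta_i(Z)^2\\
&\ \ge\ 42am-16am\ >\ \theta&&\text{by (5).}
\end{aligned}
$$

**The polymatroid.** By (4), both $\psi_1$ and $\psi_2$ are $(K+1)$-admissible. They agree at $X$ if $\varphi(X)\ge\theta$. They also agree if $\varphi(X)<\theta$ and $|X|\ge r$, since then both vanish.

It follows from (6) that they agree whenever $|X\cap T|=m/2$. The same holds if $|X\cap T|=m/2-1$: for $|X|<r$, add an element of $T$, apply (6), and use that $\varphi$ is decreasing. Hence

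$$\psi=\psi_1\ \text{ if }|X\cap T|\le m/2,\qquad\psi=\psi_2\ \text{ if }|X\cap T|\ge m/2-1 .$$

On a square, $|X\cap T|$ varies by at most two. Every square therefore lies entirely in one of these two ranges, and $\psi$ is $(K+1)$-admissible. Since $\varphi(T)=0$ and $\theta\ge r$, we have $\psi(T)=\psi(H)=0$.

The increments of $\psi(\emptyset)-\psi$ are at most $K+1\le k-2$. So (4), applied to the negated functions, shows that $d$ is submodular. It is the dimension function of a $k$-polymatroid, and each of its increments is at least the corresponding drop of $\psi$. In the first minimum defining $d$, the first term is the smaller one if $|X|\le q$, and the second if $|X|\ge m$. Consequently,

$$d(X)=k|X|\iff|X|\le q, \tag{9}$$

$$c(X)\ge\psi(X),\quad\text{with equality if }|X|\ge m. \tag{10}$$

In particular, $T$ is spanning, and the circuit-free sets are exactly those of size at most $q$.

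**Random sets.** For a function $f$ on $2^H$, let $\mu_s(f)$ be its expectation on a set that contains each element independently with probability $s/N$. We first bound $\mu_r(\varphi)$.

For $s=r$, the numbers $b_i=|X\cap B_i|$ are independent, with mean $a$ and variance $7a/8$. By (7), $\mathbb E\,u_t=14a$. Since $|g_j(b)|\le|a-b|$, a regular $t$ has $\operatorname{Var}u_t\le J\cdot7a/8=224a^2$. For such $t$,

$$\mathbb E\,u_t^+\ \le\ \big(\mathbb E\,u_t^2\big)^{1/2}\ \le\ \sqrt{420}\,a\ <\ 21a.$$

The event $t\notin X$ has probability $7/8$ and is independent of $u_t$. For large $m$ it follows that

$$\mu_r(\varphi)\ \le\ \tfrac78\cdot21am+J^2K\ \le\ 19am. \tag{11}$$

Order $H$ uniformly at random, and let $X_s$ consist of the first $s$ elements. Suppose that adding an element changes $f$ by at most $k$. Under independent sampling, McDiarmid's inequality [16] bounds the probability that $|f-\mu_s(f)|>\eta$ by $2\exp(-2\eta^2/(Nk^2))$. The sample has exactly $s$ elements with probability at least $1/(N+1)$, because this is its most likely size. As $q\ge N/k^2$, we get

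$$\Pr\big[\,|f(X_s)-\mu_s(f)|>\varepsilon q\,\big]\ \le\ \delta:=2(N+1)\exp\big(-2\varepsilon^2N/k^6\big). \tag{12}$$

We now define the *standard answer* to a query $X$ of size $s$. It says that $X$ is circuit-free if and only if $s\le q$. For $s<r$ it says that $X$ is not spanning and has closure $X$. For $s\ge r$ it says that $X$ is spanning and has closure $H$. Its estimate of the dimension is

$$
\begin{cases}
ks&\text{if } s\le q,\\
\mu_s(d)&\text{if } q<s<r-q,\\
d(H)-(r-s)^+&\text{if } s\ge r-q.
\end{cases}
$$

We claim that, for every $s$, the standard answer is valid for $X_s$ with probability at least $1-3\delta$. By (11) and three applications of (12), with at least this probability we have

$$\varphi(X_r)\le19am+q,\qquad |X_r\cap T|\le\frac m8+q<\frac m2,\qquad |d(X_s)-\mu_s(d)|\le\varepsilon q .$$

Assume these inequalities. Then $\psi(X_r)=\psi_1(X_r)=0$, so $X_r$ is spanning by (10). This settles the case $s\ge r$.

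Let $s<r$. Then $\psi$ equals $\psi_1$ on $X_s$ and on all its extensions by one element. Because of the term $r-|X|$, every $h\notin X_s$ has a positive drop. Hence $X_s$ is not spanning and is its own closure. It remains to check the estimate.

- If $s\le q$, it is exact by (9).
- If $q<s<r-q$, then $d(X_s)\ge kq\ge q$ and $c(X_s)\ge\psi_1(X_s)\ge r-s>q$. The error is at most $\varepsilon q$, so (1) holds.
- If $r-q\le s<r$, then $\varphi(X_s)\le19am+q+Kq\le\theta$, and so $\psi(X_s)=r-s$. Since $r-q\ge m$, the estimate is exact by (10).

This proves the claim.

**The queries.** Relabel $P$ by a uniformly random permutation of $H$. This changes neither $d(H)$ nor the standard answers. Let the oracle give the standard answer whenever it is valid, and the exact answer otherwise. This is an $\varepsilon$-oracle.

Fix the random choices of the algorithm, and run it against the standard answers, allowing at most $Q$ queries. Its queries and its output, if any, form a list of at most $Q+1$ sets that does not depend on the permutation. Under the permutation, each of them corresponds to a uniformly random set of its size. So, with probability at least $1-3\delta(Q+1)$, the standard answer is valid for the whole list.

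In that case the actual run coincides with the simulated one, and the output is spanning only if it has at least $r>a|T|$ elements. Averaging over the random choices of the algorithm, we find a permutation for which the success probability is at most $3\delta(Q+1)$. This completes the proof of Theorem 1. ∎

## 5 Connectivity Tests in Hypergraphs

Let $(V,H)$ be a connected $(k+1)$-restricted hypergraph, i.e., one whose hyperedges have at most $k+1$ vertices. It defines a $k$-polymatroid in which $c(X)+1$ is the number of components of $(V,X)$, see [1]. A spanning test is now a connectivity test. The algorithm knows $k$ and the names and weights of the hyperedges, but not their vertices.

**Theorem 2.** *For fixed $k\ge2$, there is a randomized polynomial time algorithm that accesses a connected $(k+1)$-restricted hypergraph only through connectivity tests and returns a connected spanning subhypergraph of expected weight at most $(2\ln k+2)\cdot w(\mathrm{OPT})$.*

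We have $|V|\le kN+1$ and may assume that $|V|\ge2$. A *cut* is the set of hyperedges that meet both $U$ and $V\setminus U$, for some $\emptyset\ne U\subsetneq V$. The complements of the maximal nonspanning sets are exactly the inclusion-minimal cuts. The algorithm first solves the linear program

$$\min\Big\{\sum_{h\in H}w(h)x_h\ \Big|\ x\in[0,1]^H,\ x(D)\ge1\text{ for all cuts }D\Big\}, \tag{13}$$

whose value is at most $w(\mathrm{OPT})$. By the ellipsoid method [7], it suffices to find a cut of minimum value $x(D)$ for a given $x\ge0$. We adapt random contraction [13, 14] to this task.

If the support of $x$ is not spanning, extending it to a maximal nonspanning set yields a cut of value zero. Otherwise, let $D$ be a minimum cut that is inclusion-minimal. Draw the hyperedges of the support without replacement, with probabilities proportional to $x$. Suppose that those drawn so far avoid $D$ and leave $p>k+1$ components. The hyperedges joining different components include $D$ and have total value at least $p\,x(D)/(k+1)$. So the next one of them to be drawn lies in $D$ with probability at most $(k+1)/p$. Hence, with probability at least

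$$\prod_{p=k+2}^{|V|}\Big(1-\frac{k+1}p\Big)\ \ge\ |V|^{-(k+1)},$$

some prefix of the sequence avoids $D$ and leaves at most $k+1$ components.

Adding at most $k$ suitable hyperedges to this prefix gives a set with the same components as $H\setminus D$. Its only maximal nonspanning superset is $H\setminus D$. We therefore try all prefixes and all sets of at most $k$ additional hyperedges, extend each nonspanning candidate to a maximal one, and keep the best cut found. With polynomially many repetitions, (13) is solved with failure probability at most $1/(2k)$.

Given an optimal $x$, let each hyperedge $h$ arrive after an independent exponential time of rate $x_h$. Let $Y_\tau$ be the set of hyperedges that have arrived by time $\tau$. We estimate its progress in the manner of [2]. Fix $F\subseteq H$, and suppose that $F\cup Y_\tau$ has $p\ge2$ components, of which $h$ meets $p_h$. Every component defines a cut. So the codimension decreases at the expected rate

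$$\sum_{h\in H}x_h(p_h-1)\ \ge\ \frac12\sum_{h:\,p_h\ge2}x_h\,p_h\ \ge\ \frac p2\ \ge\ \frac{c(F\cup Y_\tau)}2 .$$

It follows that $\mathbb E\,c(F\cup Y_\tau)\le e^{-\tau/2}c(F)$. Take $\tau:=2\ln k$, and complete $Y_\tau$ by the reverse greedy procedure, which adds a set $A$. By (2),

$$\mathbb E\,w(Y_\tau\cup A)\ \le\ \tau\sum_{h\in H}w(h)x_h+\frac1k\int_0^\infty c(H_\lambda)\,d\lambda\ \le\ (2\ln k+1)\cdot w(\mathrm{OPT}).$$

The algorithm returns the lighter of this set and the $k$-approximation from Section 2. A failure in solving (13) then adds at most $w(\mathrm{OPT})/2$ to the expectation. Carrying out the sampling with sufficient finite precision adds at most the same amount. This proves Theorem 2. ∎

The bar and joint structures of [1] lead to polymatroids that are representable over the reals. We do not know whether, for fixed $k$, polynomially many spanning tests give a logarithmic ratio for these.

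## References

1. Gregor Baudis, Clemens Gröpl, Stefan Hougardy, Till Nierhoff, and Hans Jürgen Prömel. Approximating minimum spanning sets in hypergraphs and polymatroids. Technical report, Humboldt-Universität zu Berlin, 2000.
2. Gruia Călinescu, Chandra Chekuri, and Jan Vondrák. Disjoint bases in a polymatroid. *Random Structures & Algorithms*, 35:418–430, 2009.
3. Karthekeyan Chandrasekaran, Richard Karp, Erick Moreno-Centeno, and Santosh Vempala. Algorithms for implicit hitting set problems. In *Proc. Symposium on Discrete Algorithms*, 2011.
4. Vašek Chvátal. A greedy heuristic for the set-covering problem. *Math. Oper. Res.*, 4:233–235, 1979.
5. Victoria G. Crawford, Alan Kuhnle, and My T. Thai. Submodular cost submodular cover with an approximate oracle. In *Proc. International Conference on Machine Learning*, 2019.
6. Uriel Feige, Vahab S. Mirrokni, and Jan Vondrák. Maximizing non-monotone submodular functions. *SIAM J. Computing*, 40:1133–1153, 2011.
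7. Martin Grötschel, László Lovász, and Alexander Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
8. MohammadTaghi Hajiaghayi and Danny Mittal. Settling the approximability of $k$-set packing, $k$-dimensional matching, and $k$-matroid intersection. arXiv:2612.07662, 2026.
9. Dirk Hausmann and Bernhard Korte. Algorithmic versus axiomatic definitions of matroids. *Math. Programming Study*, 14:98–111, 1981.
10. Wassily Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58:13–30, 1963.
11. Thibaut Horel and Yaron Singer. Maximization of approximately submodular functions. In *Advances in Neural Information Processing Systems*, 2016.
12. Per M. Jensen and Bernhard Korte. Complexity of matroid property algorithms. *SIAM J. Computing*, 11:184–190, 1982.
13. David R. Karger. Global min-cuts in RNC, and other ramifications of a simple min-cut algorithm. In *Proc. Symposium on Discrete Algorithms*, 1993.
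14. Dmitry Kogan and Robert Krauthgamer. Sketching cuts in graphs and hypergraphs. In *Proc. Innovations in Theoretical Computer Science*, 2015.
15. László Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, pages 235–257. Springer, 1983.
16. Colin McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pages 148–188. Cambridge University Press, 1989.
17. George L. Nemhauser and Laurence A. Wolsey. Best algorithms for approximating the maximum of a submodular set function. *Math. Oper. Res.*, 3:177–188, 1978.
18. Luca Trevisan. Non-approximability results for optimization problems on bounded degree instances. In *Proc. Symposium on Theory of Computing*, pages 453–461, 2001.
19. Laurence A. Wolsey. An analysis of the greedy algorithm for the submodular set covering problem. *Combinatorica*, 2:385–393, 1982.
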